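\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Bounds of Order $K$ Give the Ergodic Capacity of MIMO Jacobi Fading Channels within $4^{-K}$ Nats at Every Size and SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lossless multi-core or multi-mode fiber with strong coupling is described by a block of a Haar unitary matrix. For this Jacobi fading channel, with channel knowledge at the receiver only, we construct explicit lower and upper bounds of every order $K\geq0$ on the ergodic capacity. They differ by at most $4^{-K}$ nats in total, whatever the numbers of modes and the signal-to-noise ratio (SNR). The same holds for the Gaussian-input rate under any fixed input covariance. For equal powers, the size of the expressions depends on $K$ alone. Apart from arithmetic and square roots, they involve three digamma values, $O(K)$ logarithms, and the zeros of two polynomials of degree at most $6K+9$. The main step is a large-system expansion to all orders with an explicit remainder, which depends on the channel only through one effective dimension.
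\end{abstract}

\begin{IEEEkeywords}
Ergodic capacity, Jacobi MIMO channel, space-division multiplexing, non-asymptotic bounds, Grunsky inequalities.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{pace-division} multiplexing raises the throughput of an optical fiber by using several cores or modes at once. When these are strongly coupled and losses are small, the link is a multiple-input multiple-output (MIMO) channel whose matrix is a block of a random unitary matrix \cite{Winzer,DFS}. Nafkha and Bonnefoi \cite{NB} bounded its ergodic capacity in closed form by the inequalities of Jensen and Minkowski. Their upper bound is accurate at low SNR and their lower bound at high SNR, but at a fixed SNR the gap can grow linearly with the number of modes. Exact expressions are available as single integrals \cite{DFS,BN}, as double integrals \cite{ND} and, for unequal powers, through determinants \cite{LK} whose order grows with the system. Large-system formulas appear in \cite{KMV,Zhang}, and \cite{Zhang} proves a total error $O(1/m)$ at fixed SNR when all dimensions grow in proportion to the number $m$ of modes. Finite-size corrections for related ensembles were obtained from Painlev\'e equations in \cite{CM}, and expansions to all orders are known for one-cut ensembles \cite{BG}. These asymptotic results do not provide error constants that are uniform in the SNR.

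This letter makes two contributions: (\textbf{i}) an expansion of the capacity whose error after $K$ corrections is at most $(2K+2)!/(2V)^{2K+1}$, where $V$ is an explicit effective dimension and the factor $2$ in $2V$ is best possible; (\textbf{ii}) a second family of bounds for small $V$ which, combined with the first, encloses the capacity in an interval of length at most $4^{-K}$ for all dimensions, SNRs and input covariances (Theorem~\ref{Tmain}). For equal powers the size of these bounds depends only on $K$. We know of no earlier bounds of fixed size whose worst-case gap can be made arbitrarily small.

Section~\ref{sec:model} fixes the model and the notation. Section~\ref{sec:bounds} states and proves the bounds, Section~\ref{sec:num} compares them with those of \cite{NB}, and Section~\ref{sec:conc} concludes.

\section{Problem formulation}\label{sec:model}
Let $\mathbf H$ be the upper-left $m_r\times m_t$ block of an $m\times m$ Haar unitary matrix. The channel is $\mathbf y=\mathbf H\mathbf x+\mathbf z$ with $\mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf I_{m_r})$, and only the receiver knows $\mathbf H$. A Gaussian input with fixed covariance $\mathbf Q\succeq0$ achieves
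\begin{equation}
C=\E\left[\ln\det\left(\mathbf I_{m_r}+\mathbf H\mathbf Q\mathbf H^\dag\right)\right].
\end{equation}
For $\mathbf Q=\rho\mathbf I_{m_t}$ this is the ergodic capacity at SNR $\rho$ per excited mode \cite{DFS}. In that case, for $m_t\leq m_r$ and $m_t+m_r\leq m$, Theorems 1 and 2 of \cite{NB} read
\begin{equation}\label{old}
m_t\ln\left(1+\rho F^{-1/m_t}\right)\leq C\leq m_t\ln\left(1+\frac{\rho m_r}{m}\right),
\end{equation}
where $\ln F=\sum_{j=0}^{m_t-1}[\psi(m-j)-\psi(m_r-j)]$ and $\psi$ is the digamma function.

If $m_r=m$, then $C=\ln\det(\mathbf I+\mathbf Q)$ exactly. From now on we write $r=m_r$ and assume only $1\leq r<m$ and $1\leq m_t\leq m$. Let $d_1\geq\dots\geq d_m\geq1$ be the eigenvalues of $\mathbf I_m+(\mathbf Q\oplus\mathbf 0)$, and set
\begin{align}
Z(y)&=y^{-r}\prod_{i=1}^m(1+d_iy),\\
h&=\sum_{k=1}^r[\psi(m-k+1)-\psi(k)]=m\psi(m+1)-r\psi(r+1)-(m-r)\psi(m-r+1).
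\end{align}
There is a unique $y_*>0$ for which the numbers $p_i=d_iy_*/(1+d_iy_*)$ sum to $r$. We define the \emph{effective dimension}
\begin{equation}
V=\sum_{i=1}^mV_i,\qquad V_i=p_i(1-p_i),
\end{equation}
and the functions
\begin{equation}
M(y)=\frac{Z(y_*y)}{Z(y_*)},\qquad
\Lambda(\zeta)=\sum_{i=1}^m\ln\left(1-p_i+p_ie^\zeta\right)-r\zeta .
\end{equation}
Logarithms are principal, and $\zeta$ lies in the strip $|\im\zeta|<\pi$. Thus $M(e^\zeta)=e^{\Lambda(\zeta)}$. The derivatives $\kappa_j=\Lambda^{(j)}(0)$ begin with
\[
\kappa_0=\kappa_1=0,\qquad\kappa_2=V,\qquad\kappa_3=\sum_iV_i(1-2p_i),\qquad\kappa_4=\sum_iV_i(1-6V_i).
\]
For $\mathbf Q=\rho\mathbf I_{m_t}$, put $d=1+\rho$. Then $m_t$ of the $d_i$ equal $d$, the others equal $1$, and $y_*$ is the positive root of
\begin{equation}\label{quad}
(m-r)d\,y^2+\left[(m_t-r)d+m-m_t-r\right]y-r=0 .
\end{equation}

\section{Uniformly tight bounds on the ergodic capacity}\label{sec:bounds}
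We first express $C$ through $Z$. We then derive one pair of bounds that is accurate for large $V$ and another that is accurate for small $V$, and show that their ranges meet.

\subsection{Exact expression}
Let $W(y)=\sum_kW_ky^k$ be a Laurent polynomial with nonnegative coefficients and $W_0>0$. Write $W_+$ and $W_-$ for its parts with positive and negative powers, and define
\begin{equation}\label{Jdef}
\J(W)=\ln W(y_0)-\int_0^{y_0}\frac{W_+'(y)}{W(y)}\,dy+\int_{y_0}^\infty\frac{W_-'(y)}{W(y)}\,dy .
\end{equation}
The integrals converge because $W\geq W_0$, and differentiation shows that the value does not depend on $y_0>0$. Rescaling $y$ leaves $\J$ unchanged, and multiplying $W$ by $c>0$ adds $\ln c$. Expanding $W_+'/W$ in partial fractions and letting $y_0\to\infty$ gives the finite form
\begin{equation}\label{Jres}
\J(W)=\ln W_{\rm top}+\sum_{z:\,W(z)=0}\ \operatorname*{Res}_{y=z}\ \frac{W_+'(y)}{W(y)}\ln(-y),
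\end{equation}
where $W_{\rm top}$ is the coefficient of the highest power.

\begin{lem}\label{Lexact}
$C=\J(Z)-h$.
\end{lem}

\emph{Proof of Lemma \ref{Lexact}:}
Let $\mathbf G$ have $m$ independent $\mathcal{CN}(\mathbf 0,\mathbf I_r)$ columns $\mathbf g_i$. The matrix $(\mathbf G\mathbf G^\dag)^{-1/2}\mathbf G$ is distributed as $r$ rows of a Haar unitary matrix. With $t_i=\ln d_i$, it follows that
\[
C=\E\ln\det\Big(\sum_ie^{t_i}\mathbf g_i\mathbf g_i^\dag\Big)-\E\ln\det(\mathbf G\mathbf G^\dag).
\]
As a function of $t\in\mathbb R^m$, this vanishes at $t=0$ and satisfies
\begin{equation}\label{grad}
\frac{\partial C}{\partial t_j}=\E\frac{d_j\gamma_j}{1+d_j\gamma_j},\qquad
\gamma_j=\mathbf g_j^\dag\Big(\sum_{i\neq j}d_i\mathbf g_i\mathbf g_i^\dag\Big)^{-1}\mathbf g_j .
\end{equation}
We use the distribution found by Gao, Smith and Clark \cite{GSC}. If $\nu\mathbf I_r$, $\nu>0$, is added to the matrix inverted in \eqref{grad}, their result is
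\[
\Prob(\gamma_j>y)=\frac{\Phi_{r-1}(y)}{\Phi(y)},\qquad\Phi(y)=e^{\nu y}\prod_{i\neq j}(1+d_iy),
\]
where $\Phi_{r-1}$ is the Taylor polynomial of $\Phi$ at $0$ of degree $r-1$. Since $m-1\geq r$, we may let $\nu\to0$.

Let $X_i=t_i+\ell_i$ with independent standard logistic variables $\ell_i$, so that $\Prob(e^{-X_i}\leq y)=d_iy/(1+d_iy)$. The formula with $\nu=0$ says that $\gamma_j$ has the law of the $r$th smallest of the $e^{-X_i}$, $i\neq j$. Hence \eqref{grad} is the probability that $X_j$ is among the $r$ largest of $X_1,\dots,X_m$. This probability is also $\partial\,\E T/\partial t_j$, where $T$ is the sum of those $r$ largest values.

The $k$th largest $\ell_i$ is the logit of a $\mathrm{Beta}(m-k+1,k)$ variable, so $\E T=h$ at $t=0$. Therefore $C=\E T-h$.

With $n(s)=\#\{i:X_i>s\}$, we have
\[
T=\sum_iX_i^+-\int_0^\infty(n(s)-r)^+ds-\int_{-\infty}^0(r-n(s))^+ds .
\]
Here $\sum_i\E X_i^+=\ln Z(1)$. For $y=e^{-s}$ we have $\Prob(n(s)-r=k)=Z_ky^k/Z(y)$, so the two integrands have means $yZ_+'/Z$ and $-yZ_-'/Z$. Thus $\E T$ equals \eqref{Jdef} with $W=Z$ and $y_0=1$. \hfill$\square$

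\subsection{Bounds for a large effective dimension}
Near $0$ let $\xi(\zeta)=\sqrt{2\Lambda(\zeta)}$ with $\xi'(0)=\sqrt V$, and let $f=\exp\circ\,\xi^{-1}$. Define real numbers $c_{jk}=c_{kj}$ and $a_g$ by
\begin{equation}\label{coef}
\ln\frac{f(z)-f(w)}{z-w}=\sum_{j,k\geq0}c_{jk}z^jw^k,\qquad
a_g=\sum_{\substack{j+k=2g\\ j,k\ \mathrm{odd}}}(-1)^{(j-1)/2}\,j!!\,k!!\,c_{jk}.
\end{equation}
Exchanging $j$ and $k$ shows that $a_g=0$ for even $g$. By series reversion, $a_g$ is a fixed polynomial in $1/V,\kappa_3,\dots,\kappa_{2g+2}$. For example, $a_1=c_{11}$ is one sixth of the Schwarzian derivative of $f$ at $0$, which gives
\begin{equation}
a_1=-\frac1{12V}-\frac{\kappa_4}{24V^2}+\frac{\kappa_3^2}{24V^3}.
\end{equation}

\begin{thm}\label{Tlarge}
Let $m_r<m$ and $\mathbf Q\succeq0$. For every integer $K\geq0$,
\begin{equation}
|C-S_K|\leq R_K,\qquad
S_K=\ln Z(y_*)-h-\frac12-\sum_{l=1}^Ka_{2l-1},\qquad
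R_K=\frac{(2K+2)!}{(2V)^{2K+1}} .
\end{equation}
The factor $2$ is best possible: for no constants $c>2$ and $c'$ does $|C-S_K|\leq c'(2K+2)!/(cV)^{2K+1}$ hold for all $K$ and all equal-power channels.
\end{thm}

The proof rests on the following property of $\xi$.

\begin{lem}\label{Luni}
The function $\xi$ extends to an injective holomorphic function on $|\im\zeta|<\pi$, and its image contains the disc $|z|<2\sqrt V$. In particular, $f$ is holomorphic and injective on that disc.
\end{lem}

\emph{Proof of Lemma \ref{Luni}:}
On the upper half $0<\im\zeta<\pi$ of the strip, each term $p_ie^\zeta/(1-p_i+p_ie^\zeta)$ has positive imaginary part. Hence $\im\Lambda'>0$ there. Integrating $\Lambda'$ along segments shows that $\Lambda$ is injective on this half (the Noshiro--Warschawski argument \cite{Duren}).

For $0<\theta<\pi$, the function $s\mapsto\im\Lambda(s+\ii\theta)$ has positive derivative and increases from $-r\theta$ to $(m-r)\theta$. It therefore has one zero $s(\theta)$, which is smooth in $\theta$. Both limits are uniform in $\theta$, so $s(\theta)$ stays bounded as $\theta\to\pi$. As $\theta\to0$, $\im\Lambda(s+\ii\theta)/\theta$ tends to $\Lambda'(s)$, which has the sign of $s$; so $s(\theta)\to0$. Along this curve $\Lambda$ is real and $d\Lambda/d\theta=-|\Lambda'|^2/\im\Lambda'<0$. We may thus parametrize
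\begin{equation}\label{curve}
y(v)=e^{s(\theta)+\ii\theta},\qquad v=-\Lambda(s(\theta)+\ii\theta)\in(0,v_\infty),\qquad v_\infty\leq\infty .
\end{equation}

By conjugation symmetry, $\Lambda$ takes values in $[0,\infty)$ only on the real axis. There it is strictly convex, with a double zero at $0$. So $\xi=\zeta\sqrt{2\Lambda/\zeta^2}$ is holomorphic on the strip, increasing on the real axis, and nonreal elsewhere. It maps the two halves of the strip injectively into opposite half-planes, and is therefore injective.

For the image, it suffices to show that $\liminf|\Lambda|\geq2V$ at the boundary of the strip and at infinity. The part of the image inside the disc is then nonempty, open and closed in the disc. We have $|\Lambda|\to\infty$ as $\re\zeta\to\pm\infty$, and also at boundary points where some $1-p_i+p_ie^\zeta$ vanishes.

At any other boundary point $s+\ii\pi$, write $\Lambda=\sum_i\lambda_i$ with $\lambda_i=\ln(1-p_i+p_ie^\zeta)-p_i\zeta$. Put $\phi=1+\cosh s$ and $\chi=s+\sinh s$. From $\ln(1-x)\leq-x$ we obtain
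\[
\begin{array}{lll}
\re\lambda_i\leq-p_i(\phi+\chi),&\im\lambda_i=-\pi p_i,&\text{if }p_i(1+e^s)<1,\\[2pt]
\re\lambda_i\leq-(1-p_i)(\phi-\chi),&\im\lambda_i=\pi(1-p_i),&\text{if }p_i(1+e^s)>1.
\end{array}
\]
In both cases $-\pi\re\lambda_i+\chi\im\lambda_i\geq\pi\phi V_i$. Summing over $i$ gives $|\Lambda|\geq\pi\phi V/\sqrt{\pi^2+\chi^2}$. Moreover,
\[
\chi^2\leq4\sinh^2\tfrac s2\,\left(1+\cosh\tfrac s2\right)^2\leq8\sinh^2\tfrac s2\,\left(1+\cosh^2\tfrac s2\right)=2(\phi^2-4).
\]
Since $\pi^2>8$, this yields $4(\pi^2+\chi^2)\leq\pi^2\phi^2$, so $|\Lambda|\geq2V$. The lower boundary follows by conjugation. \hfill$\square$

\medskip
\emph{Proof of Theorem \ref{Tlarge}:}
By Lemma~\ref{Lexact}, $C=\ln Z(y_*)-h-\varepsilon$, where
\[
\varepsilon=-\J(M)=\int_0^1\frac{M_+'}{M}\,dy-\int_1^\infty\frac{M_-'}{M}\,dy .
\]

\emph{Step 1: $\varepsilon$ is an average of angles.} For $u>0$, let $\alpha<1<\beta$ be the two positive solutions of $M(y)=e^u$. Inserting $1/M(y)=\int_0^\infty e^{-u}\mathbf 1\{\alpha<y<\beta\}\,du$ and using $M(1)=1$, we get
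\begin{equation}\label{layer}
\varepsilon=\int_0^\infty e^{-u}\left[1-M_0-M_+(\alpha)-M_-(\beta)\right]du .
\end{equation}
Consider the angle under which $[\alpha,\beta]$ is seen from the point \eqref{curve}, divided by $\pi$:
\[
\omega(u,v)=\frac1\pi\arg\frac{y(v)-\beta}{y(v)-\alpha}\in(0,1).
\]
It tends to $1$ as $v\to0$ and to $0$ as $v\to v_\infty$. Set $\omega=0$ for $v\geq v_\infty$.

Take the curve \eqref{curve} for $\theta\leq\pi-\delta$ together with its conjugate, and close it with a short arc centered at $0$. This contour winds once around $0$ and $\alpha$, and not around $\beta$. By residues,
\[
\frac1{2\pi\ii}\oint M(y)\left(\frac1{y-\beta}-\frac1{y-\alpha}\right)dy=-M_0-M_+(\alpha)-M_-(\beta).
\]
The arc contributes $O(\delta)$ because $s(\theta)$ is bounded. On the rest of the contour $M=e^{-v}$. As $\delta\to0$, the left side therefore tends to
\[
\int_0^{v_\infty}e^{-v}\,\partial_v\omega\,dv=-1+\int_0^\infty e^{-v}\omega\,dv .
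\]
Substituting in \eqref{layer} and writing $u=\tau t$, $v=\tau(1-t)$, we obtain
\begin{equation}\label{angle}
\varepsilon=\int_0^\infty\tau e^{-\tau}\,\Omega(\tau)\,d\tau,\qquad
\Omega(\tau)=\int_0^1\omega\big(\tau t,\tau(1-t)\big)\,dt\in[0,1].
\end{equation}

\emph{Step 2: the series of $\Omega$.} Let $\tau<2V$, $x=\sqrt{2u}$ and $\eta=\sqrt{2v}$. By Lemma~\ref{Luni}, $\beta=f(x)$, $\alpha=f(-x)$ and $y(v)=f(\ii\eta)$, and the series in \eqref{coef} converges absolutely for $|z|,|w|<2\sqrt V$. Evaluate it at $(\ii\eta,x)$ and at $(\ii\eta,-x)$, subtract, and take imaginary parts. This gives
\[
\omega=\frac2\pi\arctan\frac x\eta+\frac2\pi\sum_{j,k\ \mathrm{odd}}(-1)^{(j-1)/2}c_{jk}\,\eta^jx^k .
\]
The branches agree because both sides are continuous and tend to $0$ as $x\to0$. The first term averages to $1/2$ over $t$, by the symmetry $t\leftrightarrow1-t$. For odd $j,k$ with $j+k=2g$, the beta integral gives $\frac2\pi\int_0^1\eta^jx^k\,dt=j!!\,k!!\,\tau^g/(g+1)!$. Hence
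\begin{equation}\label{series}
\Omega(\tau)=\frac12+\sum_{g\ \mathrm{odd}}\frac{a_g\tau^g}{(g+1)!},\qquad0<\tau<2V .
\end{equation}

\emph{Step 3: the remainder.} The Grunsky inequalities \cite[Sec.~4.3]{Duren} imply that, for any injective holomorphic $f$ on $|z|<\varrho$, the coefficients in \eqref{coef} satisfy $|c_{jk}|\leq\varrho^{-j-k}/\sqrt{jk}$ for $j,k\geq1$. We take $\varrho=2\sqrt V$. With $\sigma=\tau/(2V)$ and $w_j=j!!/\sqrt j$,
\[
\frac{|a_g|\tau^g}{(g+1)!}\leq b_g\sigma^g,\qquad
b_g=\frac1{2^g(g+1)!}\sum_{\substack{j+k=2g\\ j,k\ \mathrm{odd}}}w_jw_k .
\]
Here $b_1=1/4$ and $b_3=(3+6\sqrt5)/192<0.09$.

Let $g\geq5$. The ratios $w_{j+2}/w_j=\sqrt{j(j+2)}$ increase with $j$, so each of the $g-2$ inner terms is at most $w_3w_{2g-3}\leq\sqrt3\,w_{2g-1}/(2g-3)$. The whole sum is then at most $3w_{2g-1}$. Wallis' inequality $(2g-1)!!/(2^gg!)\leq(\pi g)^{-1/2}$ gives
\[
b_g\leq\frac3{(g+1)\sqrt{\pi g(2g-1)}}\leq\frac{1.2}{g^2-1}.
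\]
Consequently $\sum_{g\ \mathrm{odd}}b_g<0.25+0.09+0.15<1/2$. It follows that, for all $\tau>0$,
\[
\left|\Omega(\tau)-\frac12-\sum_{l=1}^K\frac{a_{2l-1}\tau^{2l-1}}{(2l)!}\right|\leq\sigma^{2K+1}.
\]
For $\sigma<1$ this is a bound on the tail of \eqref{series}. For $\sigma\geq1$ it holds because $|\Omega-\frac12|\leq\frac12$ and the finite sum has modulus at most $\frac12\sigma^{2K+1}$. Integrating against $\tau e^{-\tau}$ as in \eqref{angle} gives $|C-S_K|\leq R_K$.

\emph{Step 4: the factor $2$.} Take $m_t=m_r=n\geq3$ and $m=2n$, and choose $\rho$ so that $V=1$. Near $0$ we have $\Lambda=n\ln(1+(\cosh\zeta-1)/n)$, which tends to $\cosh\zeta-1$ as $n\to\infty$. Each $a_g$ therefore tends to the coefficient defined by $f(z)=\exp(2\operatorname{arsinh}(z/2))$. Since $a_{2K+1}=S_K-S_{K+1}$, a bound with $c>2$ would make the series \eqref{series} of this $f$ converge for $|\tau|<c$.

This $f$ is injective on $|z|<2$, so the computation of Step 2 applies to it for $\sigma=\tau/2<1$. Here $\beta=1/\alpha=e^s$ and $y=e^{\ii\theta}$, with $\sinh^2(s/2)=\sigma t$ and $\sin^2(\theta/2)=\sigma(1-t)$. Thus
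\[
\omega=\frac2\pi\arctan\frac{\tanh(s/2)}{\tan(\theta/2)}=\frac2\pi\arcsin\sqrt{t-\sigma t(1-t)},
\]
and
\[
\frac{d\Omega}{d\sigma}=-\frac1\pi\int_0^1\sqrt{\frac{t(1-t)}{(1-\sigma+\sigma t)(1+\sigma t)}}\,dt .
\]
One more derivative multiplies the integrand by $\frac12\big[\frac{1-t}{1-\sigma+\sigma t}-\frac t{1+\sigma t}\big]$. As $\sigma\uparrow1$, the first part of the integral diverges by Fatou's lemma, while the second stays bounded. So the series cannot converge beyond $\tau=2$, a contradiction. \hfill$\square$

\medskip
For large systems the theorem gives every polynomial rate, with explicit constants.

\begin{cor}\label{Cfixed}
Let $m_r<m$ and $\mathbf 0\preceq\mathbf Q\preceq\rho\mathbf I_{m_t}$. Then
\begin{equation}
|C-S_K|\leq(2K+2)!\left(\frac{m\sqrt{1+\rho}}{2m_r(m-m_r)}\right)^{2K+1}.
\end{equation}
\end{cor}

\emph{Proof of Corollary \ref{Cfixed}:}
By the Cauchy--Schwarz inequality,
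\[
r(m-r)=\sum_{i,j}p_i(1-p_j)=\sum_{i,j}\sqrt{V_iV_j\,d_i/d_j}\leq mV\sqrt{1+\rho}.
\]
Insert this lower bound on $V$ in Theorem~\ref{Tlarge}. \hfill$\square$

For fixed $K$ and $m_r/m$, the error is $O(m^{-2K-1})$ at fixed SNR, and it vanishes whenever $\rho=o(m^2)$.

\subsection{Bounds for a small effective dimension}
Even in a large system $V$ can be small, for instance when $m_t=m_r$ and the SNR is high. To treat this case, we factor
\[
Z(y)=d_1\cdots d_r\,A(1/y)\,B(y),\qquad A(x)=\prod_{i\leq r}\Big(1+\frac x{d_i}\Big),\qquad B(y)=\prod_{i>r}(1+d_iy).
\]
Let $A_N$ and $B_N$ keep the terms of degree at most $N$, and set
\begin{equation}
Z^{(N)}(y)=d_1\cdots d_r\,A_N(1/y)\,B_N(y),\qquad L_N=\J(Z^{(N)})-h .
\end{equation}
By \eqref{Jres}, $L_N$ involves at most $2N$ residues. For example,
\[
L_1=\sum_{i\leq r}\ln d_i-h+\frac{q\ln q}{q-1},\qquad q=\Big(\sum_{i\leq r}d_i^{-1}\Big)\Big(\sum_{i>r}d_i\Big),
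\]
where the fraction equals $1$ at $q=1$.

\begin{thm}\label{Tsmall}
Let $m_r<m$ and $\mathbf Q\succeq0$. Then $L_0\leq L_1\leq\dots\leq C$, and $L_N=C$ for $N\geq\max(m_r,m-m_r)$. Moreover,
\begin{equation}
C\leq L_N+\Delta_N\qquad\text{whenever}\qquad\Delta_N:=8\cdot2^V(2/3)^N\leq1 .
\end{equation}
\end{thm}

\emph{Proof of Theorem \ref{Tsmall}:}
The functional $\J(W)$ is nondecreasing in every coefficient $W_k$. Indeed, $W_+'\geq0\geq W_-'$ on $(0,\infty)$, so raising $W_0$ lowers none of the three terms of \eqref{Jdef}. Raising $W_k$ with $k>0$ can lower only the second term, which vanishes as $y_0\to0$. Raising $W_k$ with $k<0$ can lower only the third, which vanishes as $y_0\to\infty$. The coefficients of $Z^{(N)}$ increase to those of $Z$, and Lemma~\ref{Lexact} gives the first assertions.

For the upper bound, let $\widetilde M(y)=Z^{(N)}(y_*y)/Z(y_*)$ and $\delta=\Delta_N/6\leq1/6$. We bound $1/\widetilde M-1/M$ on the whole half-line. The idea comes from the uniform approximation of $e^{-x}$ by reciprocals of Taylor polynomials \cite{CMV}.

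Fix $y=e^s$, and let $I_i$ be independent Bernoulli variables with means $p_iy/(1-p_i+p_iy)$. Let $n_A=\sum_{i\leq r}(1-I_i)$ and $n_B=\sum_{i>r}I_i$ have means $\mu_A(s)$ and $\mu_B(s)$. Then
\[
\widetilde M(y)/M(y)=\Prob(n_A\leq N,\ n_B\leq N),\qquad\Lambda'(s)=\mu_B(s)-\mu_A(s).
\]
At $s=0$ the two means share a value $\mu$. As the $p_i$ are nonincreasing, $V\geq p_r\mu+(1-p_r)\mu=\mu$.

For $s\geq0$ we have $\mu_A\leq\mu\leq\mu_B$ and $\mu_B'\leq\mu_B$. Hence $\Lambda'\geq(1-\mu/\mu_B)\mu_B'$, and integration gives
\[
\Lambda(s)\geq\mu_B-\mu-\mu\ln(\mu_B/\mu)\geq\mu_B/2-\mu\ln2 ,
\]
where we used $\ln x\leq x/2-1+\ln2$. For $s\leq0$ the same argument applies with $A$ and $B$ exchanged. Thus $e^{\mu_A/2}$ and $e^{\mu_B/2}$ are both at most $2^VM(y)$. Since $\E(3/2)^{n_A}\leq e^{\mu_A/2}$, and likewise for $n_B$, Markov's inequality yields
\[
1-\widetilde M/M\leq2\,(2/3)^{N+1}\,2^VM=\delta M .
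\]

The set $\{M\leq1/(2\delta)\}$ is a compact interval with $1$ in its interior. On it, $1/\widetilde M-1/M\leq\delta/(1-\delta M)\leq2\delta$. At its endpoints, $\widetilde M\geq1/(4\delta)\geq1\geq\widetilde M(1)$. Because $\widetilde M$ is convex in $\ln y$, it stays at least $1/(4\delta)$ outside the interval. So $1/\widetilde M-1/M\leq4\delta$ everywhere, and $-\ln\widetilde M(1)\leq1/\widetilde M(1)-1\leq2\delta$.

Finally, we use \eqref{Jdef} with $y_0=1$ and the inequalities $|\widetilde M_\pm'|\leq|M_\pm'|$:
\[
C-L_N=\J(M)-\J(\widetilde M)\leq2\delta+4\delta\left[M_+(1)+M_-(1)\right]\leq6\delta=\Delta_N .
\]
This proves the upper bound. \hfill$\square$

\subsection{A uniform gap}
Combining the two families gives the main result.

\begin{thm}\label{Tmain}
Let $1\leq m_t\leq m$, $1\leq m_r<m$ and $\mathbf Q\succeq0$. For an integer $K\geq0$, put $N=6K+9$ and
\begin{equation}
[\underline C_K,\overline C_K]=
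\begin{cases}
[S_K-R_K,\ S_K+R_K]&\text{if }V\geq K+2,\\
[L_N,\ L_N+\Delta_N]&\text{if }V<K+2 .
\end{cases}
\end{equation}
Then
\begin{equation}
\underline C_K\leq C\leq\overline C_K\qquad\text{and}\qquad\overline C_K-\underline C_K\leq4^{-K}.
\end{equation}
For $\mathbf Q=\rho\mathbf I_{m_t}$, the two bounds require only square roots, three digamma values, $O(K+1)$ logarithms and exponentials, the zeros of two polynomials of degree at most $6K+9$, and exact arithmetic. The number of these operations is bounded by a polynomial in $K$ that does not depend on $m_t,m_r,m$ or $\rho$.
\end{thm}

\emph{Proof of Theorem \ref{Tmain}:}
If $V<K+2$, then $\Delta_N<32\,(2/3)^9(128/729)^K<4^{-K}$, and Theorem~\ref{Tsmall} applies.

If $V\geq K+2$, Theorem~\ref{Tlarge} gives a gap of at most $G_K=2(2K+2)!/(2K+4)^{2K+1}$. We have $G_0=1$ and $G_1=2/9$. For $K\geq1$, the inequality $\ln(1+1/x)\geq1/(x+\frac12)$ gives
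\[
\frac{G_{K+1}}{G_K}<\left(\frac{K+2}{K+3}\right)^{2K+3}\leq\exp\left(-\frac{2K+3}{K+5/2}\right)\leq e^{-10/7}<\frac14 .
\]

For equal powers, $y_*$ solves \eqref{quad} and the $p_i$ take at most two values. The coefficients $a_1,\dots,a_{2K-1}$ then follow from operations on power series of order $O(K)$. With $k=\min(m_t,r)$ we also have
\[
A(x)=(1+x/d)^k(1+x)^{r-k},\qquad B(y)=(1+dy)^{m_t-k}(1+y)^{m-r-m_t+k}.
\]
Each coefficient of $A_N$ and $B_N$ is thus a sum of at most $N+1$ binomial terms. The factor $d_1\cdots d_r$ adds $k\ln d$, and \eqref{Jres} gives $L_N$. \hfill$\square$

\medskip
At low SNR the capacity itself is small, and a relative guarantee is more informative.

\begin{cor}\label{Crel}
Under the assumptions of Theorem~\ref{Tmain}, let $K\geq1$ and $P=m_r\tr\mathbf Q/m$. Take the interval $[P-P^2,P]$ if $P\leq2^{-K}$, and $[\underline C_K,\overline C_K]$ otherwise. It contains $C$, and its length is at most $\min(4^{-K},2^{1-K}C)$.
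\end{cor}

\emph{Proof of Corollary \ref{Crel}:}
Let $Y=\tr(\mathbf H\mathbf Q\mathbf H^\dag)$. Then $Y-Y^2/2\leq\ln(1+Y)\leq\ln\det(\mathbf I+\mathbf H\mathbf Q\mathbf H^\dag)\leq Y$. The variable $Y$ is a combination of $\mathrm{Beta}(r,m-r)$ variables, weighted by the eigenvalues of $\mathbf Q$. Each has mean $r/m$ and second moment at most $2(r/m)^2$. So $\E Y=P$ and, by the triangle inequality in $L^2$, $\E Y^2\leq2P^2$. Hence $P-P^2\leq C\leq P$.

If $P\leq2^{-K}$, then $C\geq P/2$ and the claim follows. Otherwise, scaling $\mathbf Q$ down until $P=2^{-K}$ shows that $C\geq2^{-K-1}$, so $4^{-K}\leq2^{1-K}C$. \hfill$\square$

\section{Numerical results}\label{sec:num}
Consider equal powers with $m_t=m_r=m/2$, and put $w=\sqrt{1+\rho}$. Then $y_*=1/w$, $V=mw/(1+w)^2$ and $\kappa_3=0$. Theorem~\ref{Tlarge} with $K=1$ becomes
\begin{equation}\label{example}
\left|C-\left(m\ln(1+w)-h-\frac12+\frac1{8V}-\frac1{4m}\right)\right|\leq\frac3{V^3}.
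\end{equation}
In this configuration $F^{1/m_t}\to4$ as $m\to\infty$, so the gap in \eqref{old} is asymptotic to $\frac m2\ln\frac{4+2\rho}{4+\rho}$. Table~\ref{tab} evaluates both formulas at $\rho=8$, about $9$ dB; no simulation is involved. For $m=128$, a single correction term reduces the gap from about $32$ nats to less than $5\times10^{-4}$ nats.

\begin{table}[h]
\centering
\caption{Intervals containing the ergodic capacity (nats) for $m_t=m_r=m/2$ and $\rho=8$}
\label{tab}
\begin{tabular}{rrcc}
\toprule
$m$&$V$&Bounds \eqref{old} of \cite{NB}&Bounds \eqref{example}\\
\midrule
32&6&$[17.90,\ 25.76]$&$22.186\pm0.014$\\
128&24&$[70.64,\ 103.01]$&$88.72414\pm0.00022$\\
1024&192&$[562.82,\ 824.04]$&$709.7828757\pm0.0000005$\\
\bottomrule
\end{tabular}
\end{table}

For a fixed $K$, one of the bounds \eqref{old} can still be the closer one at extremely low or high SNR. The two intervals may always be intersected.

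\section{Conclusion}\label{sec:conc}
We have enclosed the ergodic capacity of the Jacobi MIMO channel between explicit bounds that differ by at most $4^{-K}$ nats at every size and SNR. The enclosure also holds for the Gaussian-input rate under any fixed covariance, and for equal powers its size depends on $K$ alone. One effective dimension $V$ decides which of two expressions to use. The factor $2$ in the remainder of Theorem~\ref{Tlarge} is optimal, whereas the constants in Theorems~\ref{Tsmall} and~\ref{Tmain} have not been optimized.

\end{document}
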